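# Bounding the error of plug-in shape distances without matrix concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape distances compare the geometry of neural representations, and in practice they are estimated from responses to finitely many stimuli. Pospisil et al. (2024) used the matrix Bernstein inequality to bound the error of the standard estimator. For $N$ neurons and $M$ stimuli, their rate is $N\sqrt{\log(2N)/M}$. Here, we prove a stronger bound in a few lines, using only the Cauchy–Schwarz inequality, the variance of a sample mean, and one application of the bounded differences inequality. The resulting rate is $\sqrt{N/M}$, which closes the gap between their upper and lower bounds. One coefficient in the published inequality is too small, so that it fails in the far tail. We recover the inequality for all parameter values with this coefficient set to its best possible constant value, and exactly as printed outside the far tail.

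## 1 Introduction

Comparing neural systems requires a notion of distance that ignores arbitrary choices of coordinates. The Procrustes distance achieves this by optimally rotating one set of responses onto the other (Schönemann, 1966; Williams et al., 2021). When the rotation is fit to a limited number of stimuli, it overfits, and the two systems appear closer than they are.

Pospisil et al. (2024) quantified this effect. Their main theorem (Theorem 1) bounds the error of the "plug-in" estimator with high probability. Its proof splits the estimator into two traces and a nuclear norm. The traces are handled by Hoeffding's inequality, and the nuclear norm by the matrix Bernstein inequality (Tropp, 2015) followed by bounded differences. A union bound then combines the three estimates. We know of no other proof. More recently, Xiong et al. (2026) obtained error bounds for a kernel-based distance, and left a comparable analysis of the Procrustes distance to future work.

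Here, we treat the estimator as a single object: a minimum of averages of bounded losses. Its fluctuations are then immediate to control, and its bias reduces to a second moment. This strategy is standard in learning theory (Bartlett & Mendelson, 2002). The closest precedent we know is the analysis of kernel PCA by Shawe-Taylor et al. (2005), which pairs bounded differences with a Frobenius norm estimate for a loss minimized over projections. Our contribution is to show that this strategy replaces the original argument and gives the optimal rate. We also determine how the published constants must be corrected.

## 2 Background and Problem Setting

We adopt the setting of Pospisil et al. (2024). Two networks $h_i,h_j:\mathcal Z\to\mathbb R^N$ receive a random input $z\sim P$. Their responses $x=h_i(z)$ and $y=h_j(z)$ satisfy, for some $B>0$,

$$\mathbb E x=\mathbb E y=0\qquad\text{and}\qquad \|x\|_2,\ \|y\|_2<B\sqrt N\quad\text{almost surely.}\tag{1}$$

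We observe the responses $(x_m,y_m)$ to independent inputs $z_1,\dots,z_M\sim P$. Throughout, $\mathcal O(N)$ is the orthogonal group, and $\langle A,C\rangle=\operatorname{Tr}[A^{\mathsf T}C]$ is the inner product that induces the Frobenius norm $\|\cdot\|_F$.

**Plug-in Estimator.** The population and empirical costs of an alignment $Q\in\mathcal O(N)$ are

$$L(Q)=\mathbb E\|x-Qy\|_2^2,\qquad \hat L(Q)=\frac1M\sum_{m=1}^M\|x_m-Qy_m\|_2^2 .$$

The squared Procrustes distance and its plug-in estimator are

$$\rho^2=\min_{Q\in\mathcal O(N)}L(Q),\qquad \hat\rho^2=\min_{Q\in\mathcal O(N)}\hat L(Q).\tag{2}$$

These agree with the usual nuclear norm formulas (App. A.1), which our upper bound does not need.

**The Published Bound.** For $0<\delta<1$, write $u=\sqrt{2\log(6/\delta)}$, and consider the inequality

$$\frac{|\hat\rho^2-\rho^2|}{N}\le\frac{2B^2N\log(2N)}{3M}+\frac{2B^2N\sqrt{\log(2N)}}{M^{1/2}}+\frac{c\,B^2u}{M^{1/2}}.\tag{3}$$

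Theorem 1 of Pospisil et al. (2024) asserts that eq. (3) holds with probability at least $1-\delta$ when $c$ equals

$$c_0=1+\frac{2}{B\sqrt N}.$$

## 3 Results

We first bound the plug-in error (Section 3.1) and deduce eq. (3) from this bound (Section 3.2). We then give two examples showing that the coefficient and the rate we obtain cannot be improved (Section 3.3). The examples play no part in the proof of the upper bound.

### 3.1 A nonasymptotic bound on plug-in error

We start with the bias. The only part of $\hat L(Q)-L(Q)$ that depends on $Q$ is an inner product between $Q$ and a centered sample mean. Every orthogonal matrix has Frobenius norm $\sqrt N$, which limits how much can be gained by overfitting.

**Lemma 1 (App. B.1).** *If eq. (1) holds, then for all $M$ and $N$,*

$$0\le\frac{\rho^2-\mathbb E\hat\rho^2}{N}\le 2B^2\sqrt{\frac NM}.$$

Next, replacing one stimulus changes $\hat L(Q)$ by at most $4B^2N/M$, whatever $Q$ is. It therefore changes the minimum by no more than this. Hence $\hat\rho^2$ concentrates around its mean, and we obtain our main result.

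**Theorem 1 (App. B.2).** *If eq. (1) holds, then for all $M$, $N$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\frac{|\hat\rho^2-\rho^2|}{N}\le\frac{2B^2}{M^{1/2}}\left(\sqrt N+\sqrt{2\log(2/\delta)}\right).\tag{4}$$

Thus, to maintain a given accuracy, it suffices for the number of stimuli to grow linearly with the number of neurons. Equation (3) calls for growth of order $N^2\log N$.

### 3.2 Recovering the published bound

Comparing the right-hand sides of eqs. (3) and (4) gives the following.

**Corollary 1 (App. B.3).** *Assume eq. (1). With $c=2$, eq. (3) holds with probability at least $1-\delta$ for all $B$, $M$, $N$ and $\delta$. The same is true for any $c$ such that*

$$(2-c)\,u\le 2N\sqrt{\log(2N)}-2\sqrt N.\tag{5}$$

In particular, the inequality holds exactly as printed, for every $\delta$, whenever $B\sqrt N\le2$. Since $c_0>1$, it also holds as printed for every $B$ and $M$ whenever eq. (5) holds with $c=1$. This covers all $\delta\ge10^{-3}$ when $N\ge3$, and all $\delta\ge10^{-170}$ when $N\ge10$.

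### 3.3 Failure modes and lower bounds

When $c<2$, some restriction on $\delta$ is unavoidable. This can be seen from two independent networks that each respond along a single direction.

**Proposition 1 (App. B.4).** *Fix $B$, $N$, $\delta$ and $1\le c<2$ such that*

$$(2-c)\,u>2N\sqrt{\log(2N)}+4.\tag{6}$$

*There are networks satisfying eq. (1) for which eq. (3) fails with probability greater than $\delta$, for all sufficiently large $M$.*

Thus $c=2$ is the smallest coefficient valid at all confidence levels, and the printed theorem is true for all $M$ and $\delta$ if and only if $B\sqrt N\le 2$. We do not decide the cases between eqs. (5) and (6), whose right-hand sides agree to leading order in $N$.

The discrepancy comes from two slips in the original proof. Its last step drops the factor of 2 multiplying the nuclear norm error. Its trace estimate also uses the scale $B\sqrt N$ for a variable whose range is $B^2N$. Repairing both doubles the first two terms of eq. (3) and gives $c=3$. Corollary 1 is stronger than this repaired statement for every choice of parameters.

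We now turn to the rate. Pospisil et al. (2024, Theorem 2) considered networks whose neurons are independent random signs, and used the quarter circle law to find an asymptotic error of $\frac{16}{3\pi}B^2\sqrt{N/M}$. A fourth moment calculation in their example gives a smaller constant, but applies at every sample size.

**Theorem 2 (Lower Bound, App. B.5).** *For every $N$ and $0<b<B$, there are networks satisfying eq. (1) such that, for all $M$,*

$$\frac{\rho^2-\mathbb E\hat\rho^2}{N}\ge b^2\min\left\{1,\sqrt{N/M}\right\}.$$

Since $\rho^2\le 2B^2N$, Lemma 1 and Theorem 2 determine the worst-case bias to within a factor of 2, for all $M$ and $N$.

## 4 Discussion

Of the concentration inequalities in the original proof, Theorem 1 retains only bounded differences. The matrix Bernstein inequality, its operator norm and matrix variance estimates, and the separate tail bounds for the traces are all removed. The traces cause no work because they are unbiased, and their fluctuations are absorbed into those of $\hat\rho^2$.

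The shorter argument is also sharper because the Frobenius norm suits the assumption in eq. (1). The matrix $xy^{\mathsf T}$ has rank at most one, so its operator and Frobenius norms coincide. Passing from the nuclear norm to the operator norm costs a factor of $N$, whereas passing to the Frobenius norm costs only $\sqrt N$.

Our lower bounds concern the plug-in estimator alone. They do not limit bias-corrected procedures, such as the method-of-moments estimator of Pospisil et al. (2024).

## References

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Bonnie Berger. The fourth moment method. *SIAM Journal on Computing*, 26(4):1188–1207, 1997.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

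Dean A. Pospisil, Brett W. Larsen, Sarah E. Harvey, and Alex H. Williams. Estimating shape distances on neural representations with limited samples. In *International Conference on Learning Representations*, 2024. Statements and constants refer to arXiv:2310.05742.

Peter H. Schönemann. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 31(1):1–10, 1966.

John Shawe-Taylor, Christopher K. I. Williams, Nello Cristianini, and Jaz Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Transactions on Information Theory*, 51(7):2510–2522, 2005.

Joel A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.

Alex H. Williams, Erin Kunz, Simon Kornblith, and Scott W. Linderman. Generalized shape metrics on neural representations. In *Advances in Neural Information Processing Systems*, volume 34, pp. 4738–4750, 2021.

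Shujun Xiong, Sarah E. Harvey, Jacob A. Zavatone-Veth, and Alex H. Williams. Centered kernel distance: Dimension-free error bounds for comparing neural representations. arXiv:2611.33447, 2026.

## A Appendix: Background

The two facts below are classical, and both are also used in the original proof. We include their standard derivations for completeness.

### A.1 Equivalence of eq. (2) and the nuclear norm formulas

Let $\Sigma_{ii}=\mathbb E[xx^{\mathsf T}]$, $\Sigma_{jj}=\mathbb E[yy^{\mathsf T}]$ and $\Sigma_{ij}=\mathbb E[xy^{\mathsf T}]$, and let hats denote the corresponding sample averages. For orthogonal $Q$,

$$\|x-Qy\|_2^2=\|x\|_2^2+\|y\|_2^2-2\langle Q,xy^{\mathsf T}\rangle.\tag{7}$$

If $A=UDV^{\mathsf T}$ is a singular value decomposition, then $\langle Q,A\rangle=\langle U^{\mathsf T}QV,D\rangle\le\operatorname{Tr}D=\|A\|_*$, with equality at $Q=UV^{\mathsf T}$ (Schönemann, 1966). Averaging eq. (7) and minimizing over $Q$ therefore gives

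$$\hat\rho^2=\operatorname{Tr}\hat\Sigma_{ii}+\operatorname{Tr}\hat\Sigma_{jj}-2\|\hat\Sigma_{ij}\|_*,\tag{8}$$

and the same identity holds without hats.

### A.2 The bounded differences inequality

**Lemma 2 (McDiarmid, 1989).** *Let $f$ be a measurable function of independent variables $w_1,\dots,w_M$. Suppose that changing any one argument changes $f$ by at most $d$. Then, with probability at least $1-\delta$,*

$$|f-\mathbb Ef|\le d\sqrt{M\log(2/\delta)/2}.$$

*Proof.* Write $f-\mathbb Ef=\sum_mD_m$, where $D_m=\mathbb E[f\mid w_1,\dots,w_m]-\mathbb E[f\mid w_1,\dots,w_{m-1}]$. Given $w_1,\dots,w_{m-1}$, the variable $D_m$ has mean zero and, by independence, lies in an interval of length $d$. Its conditional log moment generating function $\psi$ satisfies $\psi(0)=\psi'(0)=0$. Also $\psi''\le d^2/4$, because $\psi''$ is the variance of a tilted distribution on that interval. So $\psi(\lambda)\le\lambda^2d^2/8$, and iterating gives $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{M\lambda^2d^2/8}$. Markov's inequality with $\lambda=\pm4t/(Md^2)$ yields $\mathbb P[|f-\mathbb Ef|>t]\le2e^{-2t^2/(Md^2)}$. Setting the right-hand side equal to $\delta$ proves the claim. ∎

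## B Appendix: Proofs for the Plug-in Estimator

Sections B.1 and B.2 form the proof of the main result. In these two sections we divide all responses by $B\sqrt N$, so that $\|x\|_2,\|y\|_2\le1$. This divides both $\rho^2$ and $\hat\rho^2$ by $B^2N$.

### B.1 Proof of Lemma 1

For each $Q$ we have $\mathbb E\hat\rho^2\le\mathbb E\hat L(Q)=L(Q)$. Hence $\mathbb E\hat\rho^2\le\rho^2$.

For the other direction, define the centered sample means

$$T=\frac1M\sum_{m}\big(\|x_m\|_2^2+\|y_m\|_2^2\big)-\mathbb E\big[\|x\|_2^2+\|y\|_2^2\big],\qquad \Delta=\frac1M\sum_mx_my_m^{\mathsf T}-\mathbb E[xy^{\mathsf T}].$$

Expand the square as in eq. (7), and apply Cauchy–Schwarz with $\|Q\|_F=\sqrt N$. For every $Q\in\mathcal O(N)$,

$$\hat L(Q)=L(Q)+T-2\langle Q,\Delta\rangle\ \ge\ \rho^2+T-2\sqrt N\,\|\Delta\|_F.\tag{9}$$

Each entry of $\Delta$ is a centered average of $M$ independent, identically distributed terms. Summing the variances of the entries gives

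$$\big(\mathbb E\|\Delta\|_F\big)^2\le\mathbb E\|\Delta\|_F^2\le\frac1M\,\mathbb E\|xy^{\mathsf T}\|_F^2=\frac1M\,\mathbb E\big[\|x\|_2^2\|y\|_2^2\big]\le\frac1M .$$

Now minimize eq. (9) over $Q$ and take expectations. Since $\mathbb ET=0$, we get $\mathbb E\hat\rho^2\ge\rho^2-2\sqrt{N/M}$. Restoring the factor $B^2N$ proves the lemma. ∎

### B.2 Proof of Theorem 1

Each loss $\|x_m-Qy_m\|_2^2$ lies in $[0,4]$. Replacing one pair $(x_m,y_m)$ therefore changes every $\hat L(Q)$ by at most $4/M$, and so changes their minimum $\hat\rho^2$ by at most $4/M$. By Lemma 2, with probability at least $1-\delta$,

$$|\hat\rho^2-\mathbb E\hat\rho^2|\le2\sqrt{2\log(2/\delta)/M}.$$

Adding $|\mathbb E\hat\rho^2-\rho^2|\le2\sqrt{N/M}$ and restoring the factor $B^2N$ gives eq. (4). ∎

### B.3 Proof of Corollary 1

The right-hand side of eq. (4) is at most $B^2M^{-1/2}(2\sqrt N+2u)$. Under eq. (5), this is at most $B^2M^{-1/2}\big(2N\sqrt{\log(2N)}+cu\big)$, which gives eq. (3). When $c=2$ and $N\ge2$, eq. (5) always holds, because $N\log(2N)\ge1$.

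It remains to treat $c=2$ and $N=1$. Here $Q=\pm1$, so $|\hat\rho^2-\rho^2|\le\max_{Q=\pm1}|\hat L(Q)-L(Q)|$. Apply Lemma 2 to each of $\hat L(1)$ and $\hat L(-1)$, with $d=4B^2/M$ and failure probability $\delta/2$. With probability at least $1-\delta$, the maximum is at most $2B^2\sqrt{2\log(4/\delta)/M}\le2B^2uM^{-1/2}$. ∎

### B.4 Proof of Proposition 1

Let $\xi,\eta$ be independent uniform signs, let $0<b<B$, and let $\mathbf 1\in\mathbb R^N$ be the all-ones vector. Take $z=(\xi,\eta)$, $x=b\xi\mathbf 1$ and $y=b\eta\mathbf 1$. Then eq. (1) holds, both traces are estimated exactly, and $\Sigma_{ij}=0$. Moreover, $\hat\Sigma_{ij}=b^2W\mathbf 1\mathbf 1^{\mathsf T}$, where $W=\frac1M\sum_m\xi_m\eta_m$ is an average of independent uniform signs. By eq. (8),

$$\frac{|\hat\rho^2-\rho^2|}{N}=2b^2|W|.\tag{10}$$

Equation (6) says that $2N\sqrt{\log(2N)}+cu<2(u-2)$. Fix $b$ close enough to $B$ that

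$$B^2\big(2N\sqrt{\log(2N)}+cu\big)<2b^2(u-2).$$

For large $M$, the right-hand side of eq. (3) is then below $2b^2(u-2)M^{-1/2}$. So eq. (3) fails whenever $\sqrt M\,|W|>u-2$.

Since $c\ge1$, eq. (6) forces $u>4$. Let $\varphi$ be the standard normal density. By the central limit theorem, the probability of this event tends to

$$2\int_{u-2}^\infty\varphi(t)\,dt\ \ge\ 2\varphi(u-1)=\sqrt{2/\pi}\;e^{u-1/2}\,e^{-u^2/2}\ >\ 6e^{-u^2/2}=\delta.\qquad∎$$

**A finite example.** Take $N=1$, $B=10$, $b=9$, $M=100$ and $\delta=2^{-100}$. With $c=c_0$, the right-hand side of eq. (3) is less than $161$. By eq. (10), the error equals $162$ when $|W|=1$, and this has probability $2^{-99}>\delta$.

### B.5 Proof of Theorem 2 (Lower Bound)

Take $z=(X,Y)$, $x=bX$ and $y=bY$, where $X$ and $Y$ are independent and uniform on $\{\pm1\}^N$. Again eq. (1) holds, both traces are estimated exactly, and $\Sigma_{ij}=0$. Let $S=\sum_mX_mY_m^{\mathsf T}$ have singular values $\sigma_1,\dots,\sigma_N$. By eq. (8),

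$$\rho^2-\hat\rho^2=\frac{2b^2}{M}\sum_n\sigma_n .$$

We use the fourth moment method (see Berger, 1997). The second moment is $\mathbb E\sum_n\sigma_n^2=\mathbb E\|S\|_F^2=MN^2$. The fourth is

$$\mathbb E\sum_n\sigma_n^4=\mathbb E\operatorname{Tr}\big[(SS^{\mathsf T})^2\big]=\sum_{p,q,r,s=1}^M\mathbb E\big[(Y_p^{\mathsf T}Y_q)(X_q^{\mathsf T}X_r)(Y_r^{\mathsf T}Y_s)(X_s^{\mathsf T}X_p)\big].$$

If a value $m$ occurs an odd number of times among $p,q,r,s$, the term vanishes by the symmetry $X_m\mapsto-X_m$. The $M$ terms with all indices equal contribute $N^4$ each. The remaining terms fall into three pairing patterns of $M(M-1)$ terms each, with values $N^3$, $N^3$ and $N^2$. Thus $\mathbb E\sum_n\sigma_n^4\le MN^3(N+3M)$.

Hölder's inequality, applied to $\sigma^2=\sigma^{2/3}\sigma^{4/3}$, now gives

$$\Big(\mathbb E\sum_n\sigma_n\Big)^2\ge\frac{\big(\mathbb E\sum_n\sigma_n^2\big)^3}{\mathbb E\sum_n\sigma_n^4}\ge\frac{M^2N^3}{N+3M}.$$

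Since $N+3M\le4\max\{M,N\}$, we conclude that

$$\frac{\rho^2-\mathbb E\hat\rho^2}{N}\ge2b^2\sqrt{\frac{N}{N+3M}}\ge b^2\min\left\{1,\sqrt{N/M}\right\}.\qquad∎$$
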